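\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{nosep}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\V}{\mathcal{V}}
\newcommand{\Sel}{\mathsf{SS}}
\newcommand{\BS}{\mathsf{BS}}
\newcommand{\SW}{\mathsf{SW}}

\title{Price Discrimination with a Bayesian Seller:\\ A Short Proof of the Flow Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit third-degree price discrimination by a seller whose cost is random and private, with finitely many possible values and costs. \citet{DLTZ} characterize the achievable pairs of seller surplus and buyer surplus by a discounted flow polytope of polynomial size, and deduce a polynomial-time algorithm for linear objectives. We give a short proof of both results. The printed characterization needs two corrections at the terminal nodes of the network: a missing constraint, and a missing term in the minimum welfare. We prove the corrected statement, and show by an example that neither correction can be dropped. The proof rests on two observations. First, a single perturbation shows that the markets in which given prices are optimal form a polytope whose vertices are extremal markets. Second, a flow along one path of the network is just the demand curve of one market. These replace the iterative decomposition algorithm and both levels of fragment decompositions in the original proof.

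\medskip
\noindent\textsc{JEL Classification:} D42, D82, D83.

\noindent\textsc{Keywords:} Price discrimination, Extreme points, Single crossing, Flow decomposition.
\end{abstract}

\section{Introduction}

A monopolist practices \emph{third-degree price discrimination} when she can tell groups of buyers apart and quotes each group its own price. The groups are called segments. Write $F(p)$ for the mass of buyers in a segment who are willing to pay at least $p$. A seller with unit cost $c$ then picks a price maximizing $(p-c)F(p)$. Each way of dividing the buyers thus produces a seller surplus and a buyer surplus, and one would like to know which pairs can occur.

For a known cost, \citet{BBM} (henceforth BBM) show that there are only three restrictions. The seller earns at least her profit in the undivided market, the buyers get at least zero, and the two together get at most the total gains from trade.

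\paragraph{The model: a cost that only the seller observes.}
Further restrictions appear when one segmentation has to serve several costs. Suppose half of the buyers have value $2$, the rest have value $3$, and the cost is $0$ or $1$ with equal probability. In the undivided market, price $2$ is optimal at both costs, and the expected profit is $3/2$. No segmentation gives the seller less. One that gives her exactly $3/2$ must keep price $2$ optimal at cost $1$ in every segment, which means $F(2)\ge 2F(3)$. At cost $0$ she then strictly prefers price $2$ in every nonempty segment. So the buyers get at least $1/4$, and the outcome $(3/2,0)$ is impossible.

\citet{DLTZ} (henceforth DLTZ) study this model for arbitrary finite sets of values and costs. Their main theorem (Theorem~4 and Corollary~2 there) describes the achievable outcomes by linear constraints on a flow network. The characterization and the network are theirs. Our contribution is a simpler proof, together with two corrections to the statement.

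\subsection{Results and Techniques}

\paragraph{Extremal markets from one perturbation.}
The main structural step is to split a market into \emph{extremal} markets without disturbing any optimal price. In an extremal market, the optimal price sets of successive costs meet end to end and cover the support. DLTZ remove such markets one at a time, and prove through a case analysis with nested inductions that the remainder keeps its optimal prices. We look instead at the polytope of unit-mass markets in which the given prices stay optimal. If a market in it is not extremal, its support has two parts with no tie between optimal prices in different parts. Demand on one part can then be scaled slightly up or down, so the market is not a vertex. Carath\'eodory's theorem does the rest.

\begin{theorem}[Informal version of Theorem~\ref{thm:split}]
With $n$ values, all above the lowest cost, every market is a sum of at most $n$ extremal markets in which all of its optimal prices remain optimal.
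\end{theorem}

\paragraph{Paths are markets.}
DLTZ pass from extremal markets to fragments, from fragments to reduced fragments, and from there to flows, tracking the surplus through each step. We need neither intermediate object. A path in the network is a list of prices for successive costs, and a flow on that path records the demand curve of one market. The flow constraints say that each cost is indifferent between its listed price and the next one, and gains nothing from the prices in between. By single crossing, these local conditions make the listed prices optimal. The constraints are linear and every flow is a sum of path flows, so one calculation on one path serves both directions of the theorem.

\begin{theorem}[Informal version of Theorem~\ref{thm:main} and Corollary~\ref{cor:alg}]
Let the sets of values and costs be finite, and disregard buyers whose value is at most the lowest cost, who generate no surplus. The achievable outcomes are exactly those given by the flow polytope of DLTZ, corrected at its terminal nodes. For rational input, a segmentation maximizing any given linear combination of seller surplus and buyer surplus can be found in polynomial time.
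\end{theorem}

\paragraph{The two corrections.}
Both concern the last node of a path. A path may stop at some cost only if no higher cost can make a profit. DLTZ assume this of extremal markets, but do not list it among the flow constraints. Also, their formula for the minimum social welfare omits the profit earned at the last cost on the path. Either omission makes the printed equivalence fail in the example above (Remark~\ref{rem:corrections}). The corrections place no restriction on the instance.

\subsection{Further Related Work}

Besides DLTZ, the closest work is BBM, whose Lemma~1 identifies the extreme points of the set of markets in which a given price is optimal for a single cost. Theorem~\ref{thm:split} carries their approach over to several costs. \citet{BHW} use extreme points and a perturbation in a similar way, for a seller who offers a menu of qualities. In Bayesian persuasion \citep{KG}, the general principle of restricting attention to extreme points of best-response regions appears in \citet{LM}. Other departures from BBM include a worst-case cost \citep{ABMT}, a designer with imperfect information about values \citep{CDHW}, and an unknown aggregate market \citep{Tekdir}. We use no result from these papers.

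Our other tools are classical. Single crossing is the basis of monotone comparative statics \citep{MS}, and Lemma~\ref{lem:chain} is a short form of the reasoning behind Lemma~5 of DLTZ. Decomposing a flow into paths goes back to \citet{FF} and underlies Algorithm~2 of DLTZ. We keep that idea and shorten its verification.

\section{Preliminary}\label{sec:prelim}

The possible values are $\V=\{v_1<\dots<v_n\}\subset(0,\infty)$. The seller has \emph{type} $j\in[m]$ with probability $g_j$, and her cost is then $c_j$, where $0\le c_1<\dots<c_m$. We set $c_{m+1}=\infty$. A \emph{market} is a mass function $f\in\mathbb{R}_+^{\V}$, not necessarily of total mass one. We identify it with its tail $F(p)=\sum_{v\ge p}f(v)$, and use lower and upper case letters in this way throughout.

\paragraph{Optimal price sets.}
A \emph{price} is an element of $\V\cup\{\infty\}$, where $\infty$ means no sale. At price $p$, the profit of type $j$ and the buyer surplus are
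\[
\pi_j^F(p)=(p-c_j)F(p),\qquad B^F(p)=\sum\nolimits_{v\ge p}(v-p)f(v),
\]
both taken to be zero at $p=\infty$. Both are linear in $F$, and $B^F$ is nonincreasing in $p$. Let $Q_j(F)$ be the set of prices maximizing $\pi_j^F$. We omit $F$ when it is clear.

Type $j$ is \emph{active} in $F$ if $F$ has mass strictly above $c_j$. The active types are $1,\dots,J$ for some $J\ge0$.
\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
\item If $j$ is active, every price in $Q_j$ exceeds $c_j$ and lies in the support of $F$. Indeed, the optimal profit is positive, and a profitable price outside the support can be raised to the next support point without losing a buyer.
\item If $j$ is inactive, $Q_j$ consists of the prices $p$ with $p=c_j$ or $F(p)=0$. This set depends only on the support, and $\pi_j$ and $B$ vanish on it.
\end{enumerate}

\paragraph{Single crossing.}
For types $j\le k$ and prices $p\le p'$ in $\V$,
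\begin{equation}\label{eq:sc}
\bigl[\pi_k(p')-\pi_k(p)\bigr]-\bigl[\pi_j(p')-\pi_j(p)\bigr]
=(c_k-c_j)\bigl(F(p)-F(p')\bigr)\ge0 .
\end{equation}
It follows that
\begin{equation}\label{eq:order}
\max Q_j\le\min Q_{j+1}\qquad\text{for } j<J.
\end{equation}
Otherwise, take $k=j+1$, $p\in Q_{j+1}$ and $p'\in Q_j$ with $p<p'$. The left side of \eqref{eq:sc} is then at most zero, while $F(p)>F(p')$ by (P1).

\paragraph{Segmentations and outcomes.}
A \emph{segmentation} of the aggregate market $F^*$ is a finite list of markets $(F_t)$ with sum $F^*$. Normalizing the segments gives the usual description as a convex combination. A pair $(\sigma,\beta)$ is \emph{achievable} if, for some segmentation and some prices $p_{t,j}\in Q_j(F_t)$,
\[
\sigma=\sum\nolimits_{t,j}g_j\,\pi_j^{F_t}(p_{t,j}),\qquad
\beta=\sum\nolimits_{t,j}g_j\,B^{F_t}(p_{t,j}).
\]
The achievable set is convex: scale two segmentations by $\lambda$ and $1-\lambda$ and join the lists. In particular, random tiebreaking adds no outcomes.

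By (P1) and (P2), adding or removing buyers of value at most $c_1$ does not change the surpluses attainable in a segment. We therefore delete these values and \emph{assume from now on that $v_1>c_1$}. This loses no generality, since we do not require $F^*$ to have mass one.

\paragraph{Standard facts.}
We use Carath\'eodory's theorem: every point of a polytope of dimension $k$ is a convex combination of at most $k+1$ vertices. For running times only, we also use that linear programs are solvable in polynomial time, and that such a combination can be found in polynomial time from a rational point and rational inequalities defining the polytope \citep[Chapter~6]{GLS}.

\section{Extremal Markets as Vertices}\label{sec:extremal}

By (P1) and \eqref{eq:order}, the optimal price sets of the active types lie in order along the support. A market is extremal when they leave no gaps.

\begin{definition}[Extremal Markets]\label{def:extremal}
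A nonzero market $H$ with support $S$ and active types $1,\dots,J$ is \emph{extremal} if
\[
Q_1(H)\cup\dots\cup Q_J(H)=S
\qquad\text{and}\qquad
\max Q_j(H)=\min Q_{j+1}(H)\quad\text{for } j<J.
\]
\end{definition}

In such a market, $\min Q_1=\min S$ and $\max Q_J=\max S$. Each $Q_j$ with $j\le J$ contains all support points between its two ends, so $H$ is, up to scale, a piecewise equal-surplus market in the sense of DLTZ.

\begin{theorem}\label{thm:split}
Every market $F$ on $n$ values above $c_1$ is a sum of at most $n$ extremal markets $H$, each satisfying $Q_j(F)\subseteq Q_j(H)$ for all $j\in[m]$. For rational input, they can be computed in polynomial time.
\end{theorem}

The proof, in Appendix~\ref{apx:extremal}, is the perturbation described in the introduction.

\section{Price Chains}\label{sec:chains}

The network sees only a few local properties of an extremal market, which we now isolate.

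\begin{definition}[Chains]
A \emph{chain} is a sequence $q=(q_1\le\dots\le q_J)$ in $\V$, with $1\le J\le m$ and $q_j>c_j$ for each $j$. We set $q_{J+1}=\infty$. A nonzero market $H$ \emph{fits} $q$ if
\begin{enumerate}[label=(C\arabic*),leftmargin=3em]
\item $H$ has no mass below $q_1$ and none above $c_{J+1}$;
\item $\pi_j(v)\le\pi_j(q_j)$ for all $j\le J$ and $v\in\V\cap[q_j,q_{j+1})$;
\item $\pi_j(q_{j+1})=\pi_j(q_j)$ for all $j<J$.
\end{enumerate}
\end{definition}

By Definition~\ref{def:extremal}, an extremal market with active types $1,\dots,J$ fits the chain $q_j=\min Q_j$, and has $Q_j\subseteq[q_j,q_{j+1}]$ for $j\le J$. We call this its \emph{own chain}. In the other direction, single crossing turns the local conditions into global optimality.

\begin{lemma}[Local Optimality Suffices]\label{lem:chain}
If $H$ fits $q$, then $q_j\in Q_j(H)$ for $j\le J$, and $q_{j+1}\in Q_j(H)$ for $j<J$. All types above $J$ are inactive.
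\end{lemma}

\section{Achievable Outcomes by Flow Conservation}\label{sec:flow}

We now state the main theorem. Section~\ref{sec:network} defines flows and their surpluses, and Section~\ref{sec:paths} gives the two remaining lemmas.

\begin{theorem}[Theorem~4 of DLTZ, corrected as in Remark~\ref{rem:corrections}]\label{thm:main}
Fix an aggregate market $F^*$, with values at most $c_1$ deleted. For any $(\sigma,\beta)$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $(\sigma,\beta)$ is achievable.
\item Some flow $\phi=(x,y,z)$ satisfying exact composition has $\Sel(\phi)=\sigma$ and $\BS_{\min}(\phi)\le\beta\le\BS_{\max}(\phi)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Given a segmentation, split its segments into extremal markets and add up their path flows. Given a flow, split it into path flows and read each one as a segment. The full proof is in Appendix~\ref{apx:flow}.
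\end{proof}

\begin{corollary}\label{cor:alg}
The achievable set is a linear image of a polytope with $O(mn^3)$ variables and constraints. For a rational instance and rational $\mu_1,\mu_2$ of any signs, one can compute in polynomial time a segmentation, with optimal prices, whose outcome maximizes $\mu_1\sigma+\mu_2\beta$.
\end{corollary}

\subsection{The Network}\label{sec:network}

A \emph{node} in layer $j\in[m]$ is a triple $u=(j,a,b)$ with $a\in\V$, $b\in\V\cup\{\infty\}$ and $c_j<a\le b$. It is \emph{terminal} if $b=\infty$. There is an arc from $(j,a,b)$ to every node of the form $(j+1,b,b')$. The \emph{discount factor} of $u$ is $d_u=(a-c_j)/(b-c_j)$, which is zero exactly when $u$ is terminal.

\begin{definition}[Flows]
A \emph{flow} $\phi=(x,y,z)$ has a number $x_u\ge0$ on each node, a number $y_{uw}\ge0$ on each arc, and, on each node $u=(j,a,b)$, a market $z_u$ supported in $[a,b)$ with tail $Z_u$. At every node $u=(j,a,b)$ it satisfies:
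\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item \emph{Outgoing conservation:} $x_u=\sum_w y_{uw}$ if $u$ is not terminal.
\item \emph{Incoming conservation:} $x_u=\sum_w d_w\,y_{wu}$ if $j>1$.
\item \emph{Proper domination:} $Z_u(a)=(1-d_u)x_u$, and
\[
Z_u(v)\le\Bigl(\frac{a-c_j}{v-c_j}-d_u\Bigr)x_u\qquad\text{for } v\in\V\cap[a,b).
\]
\item \emph{Termination:} if $u$ is terminal, then $z_u(v)=0$ for $v>c_{j+1}$.
\end{enumerate}
The flow satisfies \emph{exact composition} if $\sum_u z_u=f^*$.\footnote{DLTZ index nodes by positions in $\V$: for $u=(j,v_\ell,v_r)$, with $v_{n+1}=\infty$, our $x_u$ and $z_u(v_i)$ are their $x_{j,\ell,r}$ and $z_{j,\ell,r,i}$. The coefficient of $x_u$ in (F3) is the tail of their undominated fragment. That $z_u$ vanishes outside $[a,b)$ is the convention used in their proofs.}
\end{definition}

\begin{definition}[Induced Surplus]
With $u=(j,a,b)$ ranging over the nodes, let
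\begin{align*}
\Sel(\phi)&=\sum_u g_j(a-c_j)x_u,\\
\SW_{\max}(\phi)&=\sum_u\sum_{k\le j}\sum_v g_k(v-c_k)z_u(v),\\
\SW_{\min}(\phi)&=\sum_u\sum_{k<j}\sum_v g_k(v-c_k)z_u(v)+\sum_{u\text{ terminal}}g_j(a-c_j)x_u,
\end{align*}
and let $\BS_{\max}=\SW_{\max}-\Sel$ and $\BS_{\min}=\SW_{\min}-\Sel$.
\end{definition}

\begin{remark}[The Two Corrections]\label{rem:corrections}
These are the definitions in Section~5.1 of DLTZ, except that we add (F4) and the last sum in $\SW_{\min}$. Both additions strengthen condition (ii), so the printed implication from (i) to (ii) follows from ours. The converse needs both. Take the example from the introduction, where $\V=\{2,3\}$, $f^*=(\frac12,\frac12)$, $(c_1,c_2)=(0,1)$ and $g_1=g_2=\frac12$. We saw that every achievable pair has $\sigma\ge\frac32$, and that $\sigma=\frac32$ forces $\beta\ge\frac14$.
\begin{itemize}
\item Put $x_u=1$ and $z_u=f^*$ on $u=(1,2,\infty)$, and zero elsewhere. Every constraint but (F4) holds, yet $\Sel=1$.
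\item Put $x_u=y_{uw}=x_w=1$ and $z_w=f^*$ on $u=(1,2,2)$ and $w=(2,2,\infty)$, and zero elsewhere. Every constraint holds, and $\Sel=\frac32$. The interval $[\BS_{\min},\BS_{\max}]$ is $[\frac14,\frac12]$ with the added sum, and $[-\frac14,\frac12]$ without it.
\end{itemize}
\end{remark}

\subsection{Market Segments from Paths}\label{sec:paths}

The paths from layer $1$ to a terminal node correspond exactly to chains: the path of $q$ has nodes $u_j=(j,q_j,q_{j+1})$ for $j\le J$. A \emph{path flow} is a nonzero flow that vanishes off one such path. For a market $H$ with no mass below $q_1$, define $\phi(H,q)$ by
\[
x_{u_j}=H(q_j),\qquad
y_{u_ju_{j+1}}=H(q_j)\ \ (j<J),\qquad
z_{u_j}=h\text{ restricted to }[q_j,q_{j+1}),
\]
with all other entries zero. Note that $\sum_u z_u=h$.

\begin{lemma}[Paths Are Markets]\label{lem:path}
The path flows are exactly the vectors $\phi(H,q)$ in which $H$ fits $q$. For such a flow,
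\begin{equation}\label{eq:surplus}
\Sel=\sum_{j\le J}g_j\pi_j^H(q_j),\qquad
\BS_{\max}=\sum_{j\le J}g_jB^H(q_j),\qquad
\BS_{\min}=\sum_{j\le J}g_jB^H(q_{j+1}).
\end{equation}
\end{lemma}

\begin{lemma}[Path Decomposition]\label{lem:decomp}
Every flow is a sum of $O(mn^3)$ path flows.
\end{lemma}

\appendix

\section{Missing Proofs in Section~\ref{sec:extremal}}\label{apx:extremal}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
The zero market is the empty sum, and positive scaling preserves optimal prices, so let $F$ have mass one. Let $K$ be the set of markets $H$ of mass one such that
\[
\pi_j^H(p)\ge\pi_j^H(p')\qquad\text{for all $j$, all $p\in Q_j(F)$ and all prices $p'$.}
\]
This is a polytope of dimension at most $n-1$ containing $F$, and its inequalities say exactly that $Q_j(F)\subseteq Q_j(H)$. By Carath\'eodory's theorem and its algorithmic form, it suffices to show that every vertex of $K$ is extremal.

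Suppose $H\in K$ is not extremal. Let $S$ be its support and $1,\dots,J$ its active types; $J\ge1$ because $v_1>c_1$. We can divide $S$ into two nonempty parts so that each of $Q_1(H),\dots,Q_J(H)$ lies within one part. If some $s\in S$ belongs to none of these sets, take $\{s\}$ as one part. Otherwise, by \eqref{eq:order}, we have $\max Q_j(H)<\min Q_{j+1}(H)$ for some $j<J$, and we cut $S$ between these two points. Let $A$ be the part that does not contain $\min S$.

Through their tails, markets with support $S$ correspond to positive, strictly decreasing functions on $S$. So for small $\varepsilon>0$ there are markets $H^+$ and $H^-$ with support $S$ and
\[
H^\pm(s)=\begin{cases}(1\pm\varepsilon)H(s),&s\in A,\\ H(s),&s\in S\setminus A.\end{cases}
\]
They are distinct, their average is $H$, and both have mass $H(\min S)=1$.

They also have the same optimal prices as $H$. For an active type $j$, the profits at all prices in $Q_j(H)$ are multiplied by a common factor and so stay tied, while all other prices stay strictly worse for small $\varepsilon$. For an inactive type, the optimal prices depend only on $S$, by (P2). Hence $H^\pm\in K$, and $H$ is not a vertex.
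\end{proof}

\section{Missing Proofs in Section~\ref{sec:chains}}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Fix $j\le J$, and let $v\in\V\cap[q_k,q_{k+1}]$ with $k\le J$. We apply (C2) and (C3) to type $k$, and then \eqref{eq:sc}.
\begin{itemize}
\item If $k\ge j$, then $\pi_k(v)\le\pi_k(q_k)$, and so $\pi_j(v)\le\pi_j(q_k)$.
\item If $k<j$, then $\pi_k(v)\le\pi_k(q_{k+1})$, and so $\pi_j(v)\le\pi_j(q_{k+1})$.
\end{itemize}
Thus, from any value $v\ge q_1$, we can move along the chain to $q_j$ without lowering $\pi_j$. A price below $q_1$ sells the same quantity as $q_1$ and is no better, and $\pi_j(\infty)=0\le\pi_j(q_j)$. So $q_j\in Q_j$. If $j<J$, then (C3) gives $q_{j+1}\in Q_j$. Types above $J$ are inactive by (C1).
\end{proof}

\section{Missing Proofs in Section~\ref{sec:flow}}\label{apx:flow}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Fix a chain $q$, and write $x_j=x_{u_j}$, $d_j=d_{u_j}$ and $x_{J+1}=0$.

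Take a path flow on $q$, and let $h=\sum_j z_{u_j}$. Conservation gives $y_{u_ju_{j+1}}=x_j$ and $x_{j+1}=d_jx_j$ for $j<J$. Since also $d_J=0$, (F3) shows that $z_{u_j}$ has mass $x_j-x_{j+1}$ for every $j\le J$. Summing these masses gives $H(q_j)=x_j$. So the flow equals $\phi(H,q)$, where $H$ is nonzero and has no mass below $q_1$.

Now let $H$ be any nonzero market with no mass below $q_1$. We show that $\phi(H,q)$ is a flow if and only if $H$ fits $q$. Condition (F1) always holds. Condition (F2) reads $H(q_{j+1})=d_jH(q_j)$ for $j<J$, which is (C3). Assume this holds. Then $H(q_J)>0$, and for all $j\le J$ and $v\in\V\cap[q_j,q_{j+1}]$,
\[
Z_{u_j}(v)=H(v)-H(q_{j+1})=H(v)-d_jH(q_j).
\]
So the equality in (F3) holds, and the inequality in (F3) reads $(v-c_j)H(v)\le(q_j-c_j)H(q_j)$, which is (C2). Finally, since $H(q_J)>0$, the largest support point of $H$ lies in $[q_J,\infty)$. So (F4) is equivalent to (C1).

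For \eqref{eq:surplus}, the formula for $\Sel$ is immediate. Collecting the terms of each type $k$ gives
\begin{align*}
\SW_{\max}&=\sum_{k\le J}g_k\sum_{v\ge q_k}(v-c_k)h(v),\\
\SW_{\min}&=\sum_{k<J}g_k\sum_{v\ge q_{k+1}}(v-c_k)h(v)+g_J\pi_J(q_J).
\end{align*}
Substitute $\sum_{v\ge p}(v-c_k)h(v)=\pi_k(p)+B(p)$ and subtract $\Sel$, using (C3) and $B(q_{J+1})=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Let $\phi=(x,y,z)$ be a flow. If $x=0$, then $\phi=0$ by (F1) and (F3). Otherwise, call a node or arc \emph{positive} if its $x$ or $y$ entry is positive. By (F1) and (F2), both ends of a positive arc are positive. Likewise, a positive node has a positive incoming arc unless it is in layer $1$, and a positive outgoing arc unless it is terminal. So there is a positive path $u_1,\dots,u_J$ from layer $1$ to a terminal node. On this path define $\phi'$ by
\[
x'_{u_j}=\lambda\prod_{k<j}d_{u_k},\qquad
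y'_{u_ju_{j+1}}=x'_{u_j}\ \ (j<J),\qquad
z'_{u_j}=\frac{x'_{u_j}}{x_{u_j}}\,z_{u_j},
\]
with all other entries zero, where $\lambda>0$ is the largest number for which $x'\le x$ and $y'\le y$.

The vector $\phi'$ satisfies the linear equations (F1) and (F2), hence so does $\phi-\phi'$. Both also satisfy (F3) and (F4), because on each node $u$ they carry a nonnegative multiple of $(x_u,z_u)$. So $\phi'$ is a path flow, and $\phi-\phi'$ is a flow with fewer positive nodes and arcs in total. There are $O(mn^3)$ nodes and arcs, and we conclude by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(i) implies (ii).} Take a segmentation and optimal prices with outcome $(\sigma,\beta)$. Split each segment by Theorem~\ref{thm:split}, and keep its prices in every part. The prices remain optimal, and the outcome is unchanged by linearity. So we may assume that every segment is extremal.

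Consider a segment $H$, with prices $p_j$ and own chain $q$. Types above $J$ contribute nothing, by (P2). For $j\le J$ we have $p_j\in Q_j(H)\subseteq[q_j,q_{j+1}]$, so
\[
\pi_j(p_j)=\pi_j(q_j),\qquad B(q_{j+1})\le B(p_j)\le B(q_j).
\]
By Lemma~\ref{lem:path}, $\phi(H,q)$ is a flow whose $\Sel$ is the seller surplus of the segment, and whose $\BS_{\min}$ and $\BS_{\max}$ enclose the buyer surplus of the segment. The sum of these flows over all segments is a flow, since (F1)--(F4) are linear and homogeneous. It satisfies exact composition because the segments sum to $F^*$. This gives (ii).

\medskip
\noindent\textbf{(ii) implies (i).} By convexity, it suffices to achieve $(\sigma,\BS_{\max}(\phi))$ and $(\sigma,\BS_{\min}(\phi))$. By Lemmas~\ref{lem:path} and~\ref{lem:decomp}, $\phi$ is a sum of flows $\phi(H,q)$ in which $H$ fits $q$. By exact composition, the markets $H$ form a segmentation of $F^*$.

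In each $H$, let type $j\le J$ charge $q_j$, and let the other types charge $\infty$. These prices are optimal by Lemma~\ref{lem:chain}, and by \eqref{eq:surplus} the outcome is $(\sigma,\BS_{\max}(\phi))$.

For the other endpoint, split each $H$ into extremal markets $H'$ by Theorem~\ref{thm:split}. Optimal prices of $H$ stay optimal, so the seller surplus is still $\sigma$. In each $H'$, let type $j<J$ charge $q_{j+1}$, which is optimal by Lemma~\ref{lem:chain}, and let the types above $J$ charge $\infty$. Let type $J$ charge $\max Q_J(H')$. If $J$ is inactive in $H'$, this price is $\infty$. Otherwise $J$ is the last active type of $H'$, and the price is the largest support point. In both cases type $J$ leaves the buyers nothing. So $H$ contributes buyer surplus $\sum_{j<J}g_jB^H(q_{j+1})$, and by \eqref{eq:surplus} the outcome is $(\sigma,\BS_{\min}(\phi))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
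Consider the pairs $(\phi,\beta)$ in which $\phi$ is a flow satisfying exact composition and $\BS_{\min}(\phi)\le\beta\le\BS_{\max}(\phi)$. They are described by $O(mn^3)$ variables and linear constraints. They form a bounded set, since by Lemmas~\ref{lem:path} and~\ref{lem:decomp} no entry of $\phi$ exceeds the mass of $F^*$. By Theorem~\ref{thm:main}, the map $(\phi,\beta)\mapsto(\Sel(\phi),\beta)$ sends this polytope onto the achievable set.

Maximize $\mu_1\Sel(\phi)+\mu_2\beta$ by linear programming, and follow the proof that (ii) implies (i). This takes $O(mn^3)$ rounds of path removal and one use of Theorem~\ref{thm:split} per path. It remains to bound the size of the numbers. During path removal, entries only decrease, and the ratios $z_u/x_u$ stay fixed while $x_u>0$. In each round, $\lambda$ is a current entry of $(x,y)$ divided by a product of at most $m$ discount factors. So a common denominator of $(x,y)$ grows in each round by a number of bits polynomial in the input size, and the whole computation takes polynomial time.
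\end{proof}

\end{document}
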